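# Constant-Overhead Secure Aggregation for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server add up the local models of $n$ clients without seeing any of them, even when clients drop out. Sparse graphs reduce the number of keys and shares handled by a client from $O(n)$ to $O(\sqrt{n\log n})$ (Choi et al., 2020) or $O(\log n)$ (Bell et al., 2020). We reduce it to $O(1)$ for every client. The protocol keeps the usual four steps and needs no committee, no trusted setup and no homomorphic encryption of the models. With one masking rule, its additional bandwidth is independent of both $n$ and the model dimension $m$. With a second rule, each client communicates and computes $O(m)$, as in unprotected federated averaging. This second scheme is reliable and private for *every* dropout pattern that leaves a prescribed constant fraction of the clients. Privacy holds against an eavesdropper or an honest-but-curious server, under the Diffie–Hellman assumption in the random oracle model. If $T\le n/\log^2 n$ clients collude with the server, the optimal number of mask seeds per client is $\Theta(\log n/\log(n/T))$, which is constant for $T\le n^{1-\epsilon}$.

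## 1 Introduction

In federated learning (McMahan et al., 2017), clients train on their own data and upload only the resulting models. These models can still reveal the data. The secure aggregation (SA) protocol of Bonawitz et al. (2017) therefore hides them with masks that cancel in the sum. To survive dropouts, each client exchanges keys and secret shares with all other clients.

Choi, Sohn, Han and Moon (2020) proposed CCESA, which restricts this exchange to the edges of an Erdős–Rényi graph. Their main result is that expected degree $O(\sqrt{n\log n})$ gives reliability, and privacy against an eavesdropper, when clients drop out independently. Bell et al. (2020) obtained degree $O(\log n)$. A better graph cannot remove this logarithm, because at smaller degrees some client loses all its neighbors (Theorem 5). We remove it by changing how keys are distributed and recovered.

**Contributions.** We propose constant-overhead secure aggregation (COSA). The server erasure-codes a list of public group elements and gives each client a short block to exponentiate. This device first delivers a common key to all surviving clients, including those with no surviving neighbor. It is then used to reveal exactly the seeds that unmasking requires. We obtain the following results, summarized in Table 1.

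1. In the setting of Choi et al., $O(1)$ additional words per client suffice, for every dropout probability $q<1$ (Rule I, Theorem 3).
2. With $\epsilon m+O(1/\epsilon)$ additional bandwidth, computation also falls to $O(m)$ per client and $O(mn)$ at the server. These orders are optimal, since every model must be read. The guarantees hold for worst-case dropouts (Rule II, Theorems 1–3).
3. Tolerating $T\le n/\log^2 n$ colluding clients multiplies the cost by $O(\log n/\log(n/T))$. The resulting number of mask seeds is optimal up to a constant factor (Theorems 4 and 6).

| | SA | CCESA | Bell et al. | **Rule I** | **Rule II** |
|---|---|---|---|---|---|
| Additional client bandwidth | $O(n)$ | $O(\sqrt{n\log n})$ | $O(\log n)$ | $O(1)$ | $\epsilon m+O(1/\epsilon)$ |
| Server communication | $O(n^2+mn)$ | $O(n\sqrt{n\log n}+mn)$ | $O(n\log n+mn)$ | $O(mn)$ | $O(mn)$ |
| Client computation | $O(n^2+mn)$ | $O(n\log n+m\sqrt{n\log n})$ | $O(\log^2n+m\log n)$ | $O(m\log n)$ | $O(m)$ |
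| Server computation | $O(mn^2)$ | $O(mn\log n+n^2\log n)$ | $O(mn\log n+n\log^2n)$ | $O(mn\log n)$ | $O(mn)$ |
| Dropouts | worst case | random | random | random | worst case |

*Table 1. Costs for a constant dropout rate and fixed $\epsilon$. The first three columns use the costs reported by Choi et al. As there, a key counts as one unit.*

**Related work.** Much later work delegates recovery to a committee. Examples are Flamingo (Ma et al., 2023), OPA (Karthikeyan and Polychroniadou, 2025), Willow (Bell-Clark et al., 2025), TACITA (Madathil et al., 2025) and WillowFold (Hafezi et al., 2026). The last three use threshold homomorphic encryption, so an ordinary client exchanges no shares. However, a committee of size $c$ is lost with probability at least $q^c$, worst-case dropouts can always remove a small committee, and a member's key setup grows with $c$. ACCESS-FL (Nazemi et al., 2024) uses two masks per client but repeats the masking after any dropout. FLASHE (Jiang et al., 2021) assumes that the clients already share a key. To our knowledge, no earlier aggregation protocol without trusted setup has constant overhead at every client while tolerating a constant fraction of worst-case dropouts.

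Several of our ingredients are known. Deriving a group key from published differences goes back to Burmester and Desmedt (1994). Jarecki et al. (2007) made this robust to random faults with logarithmic-size messages. Applebaum and Pinkas (2024) use LDPC codes to generate a *threshold* key with constant communication per party, even under active corruption. Their result suggests another route to constant cost, through homomorphic encryption of the models, whereas we mask with an arbitrary pseudorandom generator. Our seeds come from the pseudorandom function of Naor et al. (1999), and our code combines those of Spielman (1996) and Alon et al. (1992). The overlapping groups in Section 4.4 and their connectivity criterion follow Stevens et al. (2022).

Our improvement concerns parties who follow the protocol. Bell et al. and the committee protocols also treat linear-size coalitions and malicious servers, and we claim no improvement there. We do not address the lying server that Choi et al. consider when selecting their sharing threshold. Unlike the honest-but-curious analysis of Bell et al., ours uses random oracles. We report no experiments and have not optimized constants.

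## 2 Background

**Federated learning with dropouts.** Client $i\in[n]$ holds $\theta_i\in\mathbb A^m$, where $\mathbb A$ is a nontrivial finite abelian group such as $\mathbb Z_{2^{32}}$. Clients communicate only with the server, in Steps 0 to 3. Let $V_{s+1}$ be the set of clients that send their message in Step $s$. The others send nothing from that step on. We call $[n]\supseteq V_1\supseteq V_2\supseteq V_3\supseteq V_4$ the *dropout pattern*. Masked models are sent in Step 2, so the target is $\sum_{i\in V_3}\theta_i$.

**Cryptographic primitives.** Let $\mathbb G=\langle g\rangle$ have prime order $p$. The computational Diffie–Hellman (CDH) assumption says that it is hard to compute $Z^\omega$ from independent uniform $g^\omega,Z\in\mathbb G$. We use two hash functions, modeled as random oracles. The first maps a label $\ell$ to $h_\ell\in\mathbb G$, and the second maps a label and a group element to $H(\ell,P)\in\mathbb Z_p$. Different executions use disjoint labels. Finally, $\mathbf{PRG}$ is any pseudorandom generator from seeds in $\mathbb Z_p$ to vectors over $\mathbb A$. Both $n$ and $m$ are polynomially bounded in the security parameter.

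A *word* is an element of $\mathbb G$ or $\mathbb Z_p$, or an index. A word or a symbol of $\mathbb A$ is one unit of communication. An arithmetic operation, an exponentiation, a hash or an output symbol of $\mathbf{PRG}$ is one unit of computation.

**Secure aggregation on a graph.** CCESA is specified by an *assignment graph* $G$ with neighborhoods $Adj(i)$. Client $i$ masks its model with a private seed $b_i$ and with one pairwise seed for each neighbor in $V_2$. It also secret-shares its keys among its neighbors. Thus $G$ is responsible for both masking and recovery. We write $G_3=G[V_3]$.

**Expanders and erasure codes.** Fix $\alpha\in(0,1]$, the fraction of clients required to survive. Implicit constants may depend on $\alpha$. The next two lemmas are versions of standard facts, proved in Appendix A. The first goes back to Alon and Chung (1988).

**Lemma 1.** *There is $d=d(\alpha)$ such that for every $n$ some graph $\Gamma$ on $[n]$ of maximum degree at most $d$ has the following property. If $|S|\ge\alpha n$, the largest component of $\Gamma[S]$ has at least $\alpha n/2$ vertices. For each integer $1\le k\le\max\{1,\alpha n/(2d)\}$, this component contains $k$ disjoint connected sets of at least $\alpha n/(4dk)$ vertices each.*

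**Lemma 2.** *For every $K\ge n$ there is a map $\mathrm{Enc}$ from $\mathbb G^K$ to $n$ blocks of $O(K/n)$ group elements such that any $\alpha n/2$ blocks determine the input. Each output element is a fixed product of powers of the inputs. Encoding and decoding take $O(K)$ operations.*

In particular, $\mathrm{Enc}(Y)^w=\mathrm{Enc}(Y^w)$, with powers taken coordinatewise.

## 3 Suggested algorithm

The algorithm separates recovery from masking. Steps 0 and 1 give every client in $V_2$ a common exponent $w$ that the server does not know. Step 3 lets the server learn $h_\ell^w$ for a list of labels $\ell$.

Every label $\ell$ in use has a *point* $P_\ell\in\mathbb G$ and a *seed* $s_\ell=H(\ell,P_\ell)$. The points are listed below, where $x_j$ and $w_j$ are uniform exponents drawn by client $j$, and $h_0$ is the hash of a reserved label.

| Label $\ell$ | Point $P_\ell$ | Purpose |
|---|---|---|
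| $\mathrm{link}\{i,j\}$ | $g^{x_ix_j}$ | key $\kappa_{ij}:=s_\ell$ on an edge of $\Gamma$ |
| $\mathrm{wrap}(j)$ | $h_0^{w_j}$ | encrypts $w_j$ |
| $\mathrm{key}(i)$ | $h_\ell^{w}$ | exponent $a_i:=s_\ell$ (Rule I) |
| $\mathrm{pair}\{i,j\}$ | $g^{a_ia_j}$ | mask on an edge of $G$ (Rule I) |
| $\mathrm{slot}(j,t)$ | $h_\ell^{w_j}$ | mask prepared by $j$ (Rule II) |
| $\mathrm{edge}\{i,j\}$ | $h_\ell^{\kappa_{ij}}$ | mask on an edge of $\Gamma$ (Rule II) |

Labels of the last three types define *masks* $z_\ell=\mathbf{PRG}(s_\ell)$. We write $\Gamma(j)$ for the neighborhood of $j$ in $\Gamma$.

**Algorithm 1 (COSA).**

**Step 0. Advertise keys.**
- Client $i$ sends $X_i=g^{x_i}$.
- The server sets $Y_i=X_ih_0$ for $i\in V_1$ and $Y_i=1$ otherwise. It computes $(U_1,\dots,U_n)=\mathrm{Enc}(Y_1,\dots,Y_n)$.
- It sends each $j\in V_1$ the block $U_j$ and the pairs $(i,X_i)$ for $i\in\Gamma(j)\cap V_1$.

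**Step 1. Share keys.**
- Client $j$ sends
$$W_j=g^{w_j},\qquad U_j^{w_j},\qquad f_j=w_j+s_{\mathrm{wrap}(j)},\qquad e_{j,i}=\kappa_{ij}-w_j\quad(i\in\Gamma(j)\cap V_1).$$
- The server stops if $|V_2|<\alpha n$. Otherwise let $C$ be the largest component of $\Gamma[V_2]$, let $o=\min C$, and define $w=w_o$.
- Using $e_{j,i}-e_{i,j}=w_i-w_j$, the server computes $\delta_j=w_j-w$ for all $j\in C$.
- It forms $U_j^w=U_j^{w_j}U_j^{-\delta_j}$ for $j\in C$ and decodes $Y_1^w,\dots,Y_n^w$.
- It sends $(o,W_o,f_o,Y_i^w)$ to each $i\in V_2$.

**Step 2. Masked input collection.**
- Client $i$ computes $h_0^w=Y_i^w/W_o^{x_i}$ and then $w=f_o-H(\mathrm{wrap}(o),h_0^w)$. It sends the masked model $\tilde\theta_i$ given by the masking rule.
- The server forms the list $\mathcal O$ of *opened* labels given by the rule. It encodes $(h_\ell)_{\ell\in\mathcal O}$, padded with ones to length at least $n$, as $(R_1,\dots,R_n)$. It sends $R_j$ to each $j\in V_3$.

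**Step 3. Unmasking.**
- Client $j$ returns $R_j^w$.
- The server decodes $(h_\ell^w)_{\ell\in\mathcal O}$, derives the opened seeds, and removes the masks that have not cancelled.

All choices of the server are fixed functions of the dropout pattern. We now give the two masking rules.

**Rule I (pairwise masks).** Let $G$ be any public assignment graph. Knowing $w$, client $i$ can compute any $a_j$ without communication. In Step 2 it sends $g^{a_i}$ and
$$\tilde\theta_i=\theta_i+\sum_{j\in Adj(i)}\operatorname{sgn}(j-i)\,z_{\mathrm{pair}\{i,j\}}.\tag{1}$$
The opened labels are $\mathrm{key}(j)$ for $j\notin V_3$.

**Rule II (anchored masks).** Pairwise masks fail to protect a client whose partners all drop out. We avoid this by giving each client masks whose cancelling terms have already reached the server.

Choose $k$ as in Lemma 1 and put $r=\lceil4dk/\alpha\rceil$. After padding, cut each model into slices $\theta_i^1,\dots,\theta_i^k$ of length $m/k$. Masks now have length $m/k$. In Step 1, client $j$ also sends the *anchor*
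$$A_j=\sum_{t=1}^r z_{\mathrm{slot}(j,t)}+\sum_{i\in\Gamma(j)\cap V_1}\operatorname{sgn}(i-j)\,z_{\mathrm{edge}\{i,j\}}.\tag{2}$$

The server takes disjoint connected sets $C_1,\dots,C_k\subseteq C$ from Lemma 1. The members of each $C_c$ together own at least $n$ slots, so the server can assign distinct slots $\sigma(i,c)$ of $C_c$ to the clients $i\in V_2$. In its Step 1 reply, it tells client $i$ each $\sigma(i,c)$ and the offset $\delta_j$ of that slot's owner. The client computes the slot's point using $w_j=w+\delta_j$, and in Step 2 it sends
$$\tilde\theta_i^c=\theta_i^c-z_{\sigma(i,c)},\qquad c=1,\dots,k.\tag{3}$$

For each $c$, the server opens the slots of $C_c$ not assigned to a member of $V_3$. It also opens the edge labels of $\Gamma[V_1]$ with exactly one end in $C_c$.

## 4 Theoretical analysis

### 4.1 Performance metrics

**Definition 1.** A system is *reliable* for a dropout pattern if the server always outputs $\sum_{i\in V_3}\theta_i$.

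The *view* of a coalition $\mathcal T\subseteq[n]$ consists of all transmitted messages, together with the models and coins of its members. The server has no secret coins, so this includes everything the server knows.

**Definition 2.** A system is *$\mathcal T$-private* for a dropout pattern if any two families of models that agree on $\mathcal T$ and have the same sum over $V_3$ give computationally indistinguishable views. It is *private* if it is $\varnothing$-private.

This is the usual computational form of the requirement of Choi et al. that no partial sum leak. For random dropouts, $P_e^{(r)}$ and $P_e^{(p)}$ denote the probabilities of a pattern for which reliability or privacy fails. All privacy guarantees use the assumptions of Section 2.

### 4.2 Results for general dropout patterns

In this subsection the pattern may be chosen with full knowledge of the graphs and the code.

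**Theorem 1.** *Under either rule, COSA is reliable whenever $|V_4|\ge\alpha n$.*

The proof is in Appendix A.3. It holds for every outcome of the coins, so it also covers dropouts chosen adaptively during the execution.

Call a label *exposed* if it is opened, or if it is a pair label with an end outside $V_3$. Call all other labels *hidden*. The *ideal transcript* is computed by the same formulas as the real one, except that all hidden seeds and all hidden masks are independent and uniform.

**Lemma 3.** *Fix the models and a pattern with $|V_2|\ge\alpha n$. The real and ideal transcripts are computationally indistinguishable, even with access to both hash functions.*

The reason is that the discrete logarithms of all inputs to $\mathrm{Enc}$ can be known to a simulator, while those of $h_0$ and the hidden $h_\ell$ remain unknown. The full proof is in Appendix A.4. The lemma reduces privacy to linear algebra and gives the next theorem, proved in Appendix A.5.

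**Theorem 2.** *Under Rule II, COSA is private for every dropout pattern. Under Rule I, it is private if $G_3$ is connected, and this condition is necessary when $|V_4|\ge\alpha n$.*

### 4.3 Results for random dropouts

Now let each remaining client drop out independently with probability $q$ in each step, as in Choi et al. For Rule I we use the Harary graph, as Bell et al. do. It joins two clients if their cyclic distance is at most $\tau$.

**Theorem 3 (main result).** *Fix $q\in[0,1)$ and put $\alpha=(1-q)^4/2$.*

*(a) Under Rule I, every client communicates $O(1)$ words in addition to its $m$ masked symbols, and*
$$P_e^{(r)}\le e^{-\alpha n/4},\qquad P_e^{(p)}\le n\bigl(1-(1-q)^3\bigr)^\tau.$$
*Computation is $O(m\tau)$ per client and $O(mn\tau)$ at the server. For any fixed $\nu>0$, some $\tau=O(\log n)$ gives $P_e^{(p)}\le n^{-\nu}$.*

*(b) Under Rule II, every client communicates $m/k$ additional symbols and $O(k)$ words, and*
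$$P_e^{(r)}\le e^{-\alpha n/4},\qquad P_e^{(p)}=0.$$
*Computation is $O(m+k)$ per client and $O(n(m+k))$ at the server.*

The error bounds are proved in Appendix A.6 and the costs in Appendix B.

**Remark 1.** Taking $k=\lceil1/\epsilon\rceil$ gives the last column of Table 1. The reliability bound of Choi et al. requires $(1-q)^4>1/2$, while Theorem 3 allows every $q<1$.

### 4.4 Results for colluding clients

In Algorithm 1, a single client could hand $w$ to the server. To tolerate coalitions, we run the algorithm in small overlapping groups.

The *layered scheme* has parameters $D\ge2$ and $L\ge1/\alpha$. In each of $D$ layers, the server publicly assigns every client to one of $N=\lfloor n/L\rfloor$ groups, uniformly and independently. All groups run independent instances of COSA in parallel, with $\alpha/4$ in place of $\alpha$. They use either Rule II with $k=1$, or Rule I on the complete graph of the group.

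A client uploads one masked model, carrying the masks of all its $D$ instances. The server sums the masked models and applies the correction computed in each instance. It stops if any instance stops.

**Theorem 4.** *Fix a pattern with $|V_4|\ge\alpha n$ and a coalition $\mathcal T$ of at most $T$ clients, where $1\le T\le N/2$. With probability at least*
$$1-n(T/N)^D-6DNe^{-\alpha L/8}$$
*over the choice of groups, the layered scheme is reliable and $\mathcal T$-private. In particular, for fixed $\nu>0$ and $T\le n/\log^2n$, the failure probability is $O(n^{-\nu})$ with*
$$L=\Bigl\lceil\frac{8(\nu+2)\ln n}{\alpha}\Bigr\rceil,\qquad D=\Bigl\lceil\frac{3(\nu+1)\log n}{\log(n/T)}\Bigr\rceil.$$

The proof is in Appendix A.7.

**Remark 2.** Under Rule I, the additional bandwidth is $O(D)$ words. Under Rule II, a client uses $O(D)$ mask seeds and has total cost $O(Dm)$. Here $D=O(\log n/\log\log n)$ throughout the stated range, and $D=O(1/\epsilon)$ when $T\le n^{1-\epsilon}$.

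### 4.5 Lower bounds

The first bound records the familiar obstruction of isolated vertices. It shows that no assignment graph of bounded degree works in CCESA.

**Theorem 5.** *Fix $0<q<1$ and let $n$ be large. Suppose CCESA is reliable and private with probability at least $1/2$, on a graph of maximum degree at most $\Delta$ chosen independently of the dropouts. Then*
$$\Delta\ge\frac{\log\bigl((1-q)^3n\bigr)}{\log(4/q)}.$$

The second bound applies to a wider class. Call a scheme *seed-based with $D$ seeds per client* if it has the following form whenever it is reliable, once the public randomness and the pattern are fixed.

- Client $j$ knows the seeds in a set $M_j$ of at most $D$ labels. Its vector messages are a function of $\theta_j$ and these seeds.
- The server's output is a function of the vector messages and of certain seeds recoverable from the transcript. It equals $\sum_{i\in V_3}\theta_i$ for all values of the models and seeds.

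These functions must be efficient but need not be linear. The class contains SA, CCESA, the scheme of Bell et al. and ours. It does not contain schemes that aggregate the keys of key-homomorphic masks.

**Theorem 6.** *Fix $T\ge1$ and a pattern with $|V_3|\ge T+2$. Consider a seed-based scheme with $D$ seeds per client. Suppose that for each coalition $\mathcal T$ of size at most $T$, it is reliable and $\mathcal T$-private with probability at least $1/2$ over its public randomness. Then*
$$D\ge\frac{\log(3|V_3|/4)}{\log(16n/T)}.$$

Both theorems are proved in Appendix A.8.

**Remark 3.** By Theorems 4 and 6, the optimal number of seeds is $\Theta(\log n/\log(n/T))$ for $1\le T\le n/\log^2n$. For $T=\Theta(n)$, Theorem 6 shows that the logarithm of Bell et al. is necessary in this class.

## 5 Conclusion

Dropouts alone do not force the overhead of secure aggregation to grow with the number of clients. Four steps and a constant number of key operations per client suffice, even for worst-case dropouts. For seed-based schemes, growth is forced by collusion, and we determined its order for coalitions of size up to $n/\log^2n$. Between that size and linear size, a factor of $O(\log\log n)$ remains between Theorem 6 and the scheme of Bell et al. Extending the protocol to a malicious server is also open.

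## Appendix A. Proofs

### A.1 Proof of Lemma 1

Call a graph on $[n]$ *$\gamma$-joined* if any two disjoint sets of at least $\gamma n$ vertices have an edge between them. We first check that such graphs exist with degree bounded in terms of $\gamma$.

For fixed even $d\ge4$ and all large $n$, some $d$-regular graph has all nontrivial eigenvalues at most $2\sqrt d$ in absolute value (Friedman, 2008). By the expander mixing lemma, two sets with no edge between them satisfy $\sqrt{|S||S'|}\le2n/\sqrt d$. So $d>4/\gamma^2$ suffices. For the finitely many remaining $n$, use the complete graph and enlarge the degree bound.

Let $\Gamma$ be $(\alpha/4)$-joined, and suppose every component of $\Gamma[S]$ has at most $|S|/2$ vertices. Adding components one at a time gives a union of size between $|S|/4$ and $3|S|/4$. It has no edge to the rest of $S$, a contradiction. This proves the first claim and the case $k=1$.

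For $k\ge2$, put $s=\lfloor\alpha n/(2dk)\rfloor$. Then $s\ge1$ and $s\ge\alpha n/(4dk)$. Root a spanning tree of the largest component, which has at least $dks$ vertices. A lowest subtree with at least $s$ vertices has at most $1+d(s-1)\le ds$ vertices. We can therefore cut off such a subtree $k$ times. ∎

### A.2 Proof of Lemma 2

Write the group additively, round $K$ up to a power of two, and set $\beta=2^{-12}$.

*Check graphs.* For $K\ge1/\beta$, let each of $K$ left vertices choose 8 neighbors independently among $K/2$ right vertices. If a set of $s$ left vertices has fewer than $5s$ neighbors, at least $3s$ of its choices repeat an earlier one. The probability that this happens for some set with $1\le s\le\beta K$ is at most
$$\sum_s\binom Ks2^{8s}\Bigl(\frac{16s}K\Bigr)^{3s}\le\sum_s\Bigl(e\,2^{20}\frac{s^2}{K^2}\Bigr)^s\le\sum_{s\ge1}\Bigl(\frac e{16}\Bigr)^s<1.$$
Fix a graph for which it never happens. Then each such set has at least $2\cdot5s-8s=2s$ *unique neighbors*, meaning right vertices that receive exactly one of its edges. Let $B_K(x)$ list, for each right vertex, the sum of the symbols of $x$ along its edges. We call these sums checks.

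*A code of length $4K$ correcting $\beta K$ erasures.* If $K<1/\beta$, no erasure needs correcting, and $E_K$ repeats its input four times. Otherwise set
$$E_K(x)=\bigl(x,\ y,\ B_{2K}(y)\bigr),\qquad y=E_{K/2}(B_K(x)).$$
To decode, repeatedly use an unerased check in $B_{2K}(y)$ with exactly one edge to an unknown symbol of $y$, and solve for that symbol. Suppose this stops with $s$ unknown symbols. All their unique neighbors are erased, so $2s\le\beta K$. By induction we recover $B_K(x)$. All checks on $x$ are now known, and the same procedure recovers $x$ completely. Encoding and decoding each cost $O(K)$ plus one recursive call of size $K/2$, hence $O(K)$ in total.

*Distribution to the clients.* Split the codeword into $n$ bundles of at most $\lceil4K/n\rceil\le5K/n$ symbols. Take a $\gamma$-joined graph of bounded degree with $\gamma=\min\{\alpha/2,\beta/5\}$. Block $j$ consists of the bundles indexed by $j$ and its neighbors.

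Suppose the blocks in a set $S$ with $|S|\ge\alpha n/2$ are available. The indices of the missing bundles lie outside $S$ and have no edge to $S$, so there are fewer than $\gamma n$ of them. At most $5\gamma K\le\beta K$ symbols are missing, and decoding succeeds. ∎

### A.3 Proof of Theorem 1

Since $|V_2|\ge\alpha n$, Lemma 1 gives $|C|\ge\alpha n/2$. Summing the differences $e_{j,i}-e_{i,j}$ along a spanning tree of $C$ yields every $\delta_j$. The blocks $U_j^w$ for $j\in C$ belong to $\mathrm{Enc}(Y^w)$, so Lemma 2 recovers all $Y_i^w$. As $Y_i^w=W_o^{x_i}h_0^w$, every client in $V_2$ can recover $w$, whether or not it lies in $C$. Likewise, the responses from $V_4$ determine $h_\ell^w$ for all $\ell\in\mathcal O$.

*Rule I.* The server obtains $a_j$ for $j\notin V_3$. It can then compute $(g^{a_i})^{a_j}$, and hence the mask, for every edge of $G$ leaving $V_3$. All other masks cancel in the sum of (1).

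*Rule II.* An opened slot with owner $j\in C$ has point $h_\ell^wh_\ell^{\delta_j}$. An opened edge $\{i,j\}$ with $j\in C$ has point $h_\ell^wh_\ell^{\delta_j+e_{j,i}}$. The server therefore knows every opened mask. Now consider
$$\sum_{i\in V_3}\tilde\theta_i^c+\sum_{j\in C_c}A_j.$$
The slots assigned to $V_3$ cancel, as do the edges inside $C_c$. What remains is $\sum_{i\in V_3}\theta_i^c$ plus a signed sum of opened masks. ∎

### A.4 Proof of Lemma 3

The pattern determines which labels are hidden. Let Game 0 be the real execution. In Game 1, every hidden seed is drawn uniformly and independently of $H$. Messages are computed by the same formulas, using $w=w_o$ directly.

Each label has a single point. The only points that depend on seeds are edge points, which depend on link seeds, and pair points, which depend on key seeds. Hence Game 0 is obtained from Game 1 by redefining $H(\ell,P_\ell)=s_\ell$ for hidden $\ell$. The games are identical unless the distinguisher queries $H$ at $(\ell,P_\ell)$ for some hidden $\ell$.

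There are polynomially many labels and queries. It thus suffices to show, for each hidden $\ell^*$, that computing $P_{\ell^*}$ in Game 1 solves CDH. The reduction guesses the relevant query and simulates both oracles. There are three cases.

*Case 1: $\ell^*=\mathrm{link}\{i,j\}$.* Use the CDH challenge as $(X_i,X_j)$ and sample everything else. In Game 1, no message or exposed point requires $x_i$ or $x_j$. The point $g^{x_ix_j}$ is the CDH solution.

*Case 2: $\ell^*=\mathrm{pair}\{i,j\}$.* Here $i,j\in V_3$, so $a_i$ and $a_j$ are hidden, independent and uniform. Use the challenge as $(g^{a_i},g^{a_j})$. The only other use of these exponents is in exposed pair points $g^{a_ia_u}$ and $g^{a_ja_u}$ with $u\notin V_3$. The reduction computes these from the known $a_u$. The point $g^{a_ia_j}$ is the CDH solution.

*Case 3: $\ell^*$ is a wrap, key, slot or edge label.* Let $(g^\omega,Z)$ be the challenge. Draw independent uniform exponents $t_0,t_\ell,y_i,\rho_j,\rho_{ij}$, with $\rho_{ij}=\rho_{ji}$, and set
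$$h_0=Zg^{t_0},\qquad X_i=g^{y_i}h_0^{-1},\qquad h_\ell=\begin{cases}Zg^{t_\ell}&\text{if $\ell$ is hidden},\\ g^{t_\ell}&\text{otherwise}.\end{cases}$$
Define implicitly $w_j=\omega+\rho_j$ and $\kappa_{ij}=\omega+\rho_{ij}$. All these quantities are independent and uniform, as Game 1 requires. The reduction produces the transcript as follows.

- It computes $W_j=g^\omega g^{\rho_j}$, $e_{j,i}=\rho_{ij}-\rho_j$ and $\delta_j=\rho_j-\rho_o$.
- It draws each $f_j$ uniformly. This is correct because $s_{\mathrm{wrap}(j)}$ is uniform and occurs nowhere else.
- We have $Y_i=g^{y_i}$ for $i\in V_1$, and $h_\ell=g^{t_\ell}$ for $\ell\in\mathcal O$. By Lemma 2, the reduction knows the discrete logarithm of every entry of every $U_j$ and $R_j$. It obtains $U_j^{w_j}$, $Y_i^w$ and $R_j^w$ by raising $W_j$ or $W_o$ to these logarithms.
- An opened point has the form $h_\ell^{\omega+\rho}$ with $\rho$ known, and so equals $(g^\omega g^\rho)^{t_\ell}$. This gives the opened seeds.
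- It samples the hidden key, pair, slot and edge seeds. It then knows every $a_i$, every exposed pair point and every mask, and can form all remaining messages.

The simulation is exact. The target has the form $P_{\ell^*}=(Zg^t)^{\omega+\rho}$ with $t$ and $\rho$ known, so
$$Z^\omega=P_{\ell^*}\,Z^{-\rho}\,(g^\omega g^\rho)^{-t}.$$

Thus Games 0 and 1 are indistinguishable. In Game 1, each hidden pair, slot or edge seed is independent, uniform, and used only as an input to $\mathbf{PRG}$. Replacing the corresponding masks by uniform vectors, one at a time, gives the ideal transcript. ∎

### A.5 Proof of Theorem 2

We use an elementary *flow fact*. Suppose the vertices of a connected graph carry values $\eta_i$ in an abelian group, with sum zero. Then there are edge values $\phi_{ij}=-\phi_{ji}$ with $\sum_j\phi_{ij}=\eta_i$ for every $i$. To see this, root a spanning tree and let each vertex send its parent the total of its subtree.

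If $|V_2|<\alpha n$, no message depends on a model. Otherwise, let $\theta$ and $\theta'$ have the same sum over $V_3$, and put $\eta=\theta'-\theta$. By Lemma 3, it suffices to show that their ideal transcripts have the same distribution. Condition on the oracles and on all randomness except the hidden masks. We give a translation of the hidden masks under which $\theta'$ produces the transcript of $\theta$. This suffices because translations preserve the uniform distribution.

*Rule II.* For each $i\in V_3$ and each $c$, add $\eta_i^c$ to the hidden mask $z_{\sigma(i,c)}$. This preserves (3). The resulting changes to the anchors of $C_c$ sum to $\sum_{i\in V_3}\eta_i^c=0$. The graph $\Gamma[C_c]$ is connected and its edge masks are hidden. By the flow fact, a translation of these masks restores every anchor of $C_c$. It affects no other message.

*Rule I.* The masks on the edges of $G_3$ are hidden. If $G_3$ is connected, the flow fact applied to $-\eta$ gives a translation preserving (1).

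Conversely, if $|V_4|\ge\alpha n$, the transcript determines all masks on edges leaving $V_3$, by Appendix A.3. It therefore determines the sum of the models in each component of $G_3$. With two or more components, this violates privacy. ∎

### A.6 Proof of Theorem 3

The size $|V_4|$ is binomial with mean $2\alpha n$. The Chernoff bound gives $\Pr(|V_4|<\alpha n)\le e^{-\alpha n/4}$, so Theorem 1 gives both reliability bounds. Privacy under Rule II follows from Theorem 2.

For Rule I, suppose no $\tau$ cyclically consecutive clients all lie outside $V_3$. Then consecutive members of $V_3$ are adjacent, so $G_3$ is connected. A union bound over the $n$ intervals of length $\tau$ gives the stated bound. ∎

### A.7 Proof of Theorem 4

*Reliability.* Put $\mu=n/N\ge L$. By the Chernoff bounds, a given group has more than $2\mu$ members with probability at most $e^{-\mu/3}$. It has fewer than $\alpha\mu/2$ members in $V_4$ with probability at most $e^{-\alpha\mu/8}$. So, except with probability $2DNe^{-\alpha L/8}$, every group retains an $\alpha/4$ fraction of its members, and Theorem 1 applies to every instance.

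*Connectivity.* Call a group *clean* if it contains no member of $\mathcal T$, and let $J=V_3\setminus\mathcal T$. Since $T\le N/2\le\alpha n/2$, we have $|J|\ge\alpha n/2$. Condition on the assignments of $\mathcal T$. Each layer has at least $N-T\ge N/2$ clean groups. The probability that some member of $J$ lies in no clean group is at most $n(T/N)^D$.

For a layer $b\ge2$, form a bipartite graph on the clean groups of layers $1$ and $b$. Join two groups if they share a member of $J$. Let the sides have sizes $N_1,N_2\ge N/2$.

If this graph is disconnected, some nonempty proper vertex set $S$ has no edge leaving it. Let $S$ contain fractions $u$ and $v$ of the two sides. Passing to the complement if necessary, assume $u+v\le1$. Then $2uv\le(u+v)/2$, so the number of pairs from opposite sides that $S$ separates is
$$N_1N_2(u+v-2uv)\ge\frac{N_1N_2(u+v)}2\ge\frac{|S|N}4.$$
Each member of $J$ independently occupies a uniform one of the $N^2$ pairs of groups. Hence no edge leaves a given $S$ with probability at most $e^{-|J||S|/(4N)}\le e^{-\alpha L|S|/8}$. The graph is therefore disconnected with probability at most
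$$\min\Bigl\{1,\ \sum_{s\ge1}\bigl(2Ne^{-\alpha L/8}\bigr)^s\Bigr\}\le4Ne^{-\alpha L/8}.$$
Summing over $b$, all failure events together have at most the probability stated in the theorem. Outside them, the graph on $J$ that joins clients sharing a clean group is connected.

*Privacy.* Let $\theta,\theta'$ be as in Definition 2. Their difference sums to zero on $J$. By the flow fact, on $J$ it equals $\sum_F\eta^F$, where $F$ ranges over clean groups and each $\eta^F$ is supported on $F\cap J$ and sums to zero. Put $\eta^F=0$ for the other groups.

Let $\theta^F$ be the restriction of $\theta$ to $F$ if $F$ is in layer 1, and zero otherwise. Consider separate instances with inputs $\theta^F$. Adding each client's $D$ masked models turns their views into the layered view for $\theta$. The same operation with inputs $\theta^F+\eta^F$ gives the layered view for $\theta'$.

Change the inputs one group at a time. Only clean groups change, and they have independent coins and oracle labels. Each change is indistinguishable by Theorem 2.

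*Parameters.* For $T\le n/\log^2n$ and large $n$, we have $2L\le(n/T)^{2/3}$. Thus $T/N\le2LT/n\le(T/n)^{1/3}\le1/2$, and $n(T/N)^D\le n^{-\nu}$. Also $DNe^{-\alpha L/8}\le n^2\cdot n^{-\nu-2}=n^{-\nu}$. ∎

### A.8 Proofs of Theorems 5 and 6

Both proofs use a greedy packing. Suppose $M$ sets have size at most $D+1$ each, and every element lies in at most $D+1$ of them. Each set then meets at most $(D+1)^2\le4^D$ sets, counting itself. So at least $M/4^D$ of the sets are pairwise disjoint.

*Proof of Theorem 5.* Condition on the graph, and choose at least $n/4^\Delta$ clients with disjoint closed neighborhoods. For each chosen $i$, consider the event that $i\in V_3$ and all its neighbors drop out in Step 0. These events are independent, and each has probability at least $(1-q)^3q^\Delta$.

On such an event, $\tilde\theta_i=\theta_i+\mathbf{PRG}(b_i)$. Reliability requires the server to reconstruct $b_i$ from the transmitted shares, which reveals $\theta_i$. This violates privacy unless $|V_3|\le1$, an event of probability $o(1)$. Hence
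$$\tfrac12-o(1)\le\exp\bigl(-(1-q)^3n(q/4)^\Delta\bigr).$$
For large $n$ this forces $(1-q)^3n(q/4)^\Delta\le1$. ∎

*Proof of Theorem 6.* Fix public randomness for which the scheme is reliable. For every seed with at least two users, arrange its users in a cycle. For $i\in V_3$, let $S_i$ be the set of successors of $i$ in these cycles. Then $i\notin S_i$, $|S_i|\le D$, and each client lies in at most $D$ of the sets $S_i$. So at least $|V_3|/4^D$ of the sets $S_i\cup\{i\}$ are pairwise disjoint.

Suppose $S_i\subseteq\mathcal T$ and $i\notin\mathcal T$. The coalition knows every seed in $M_i$ that is used by another client or by the server. It can imagine an execution in which $\theta_i$ and the seeds in $M_i$ keep their true values, all other models are zero, and all other seeds take fixed values. It knows every input to the server's output function in that execution, because the vector messages of $i$ are unchanged. The output is $\theta_i$. If $|\mathcal T|\le T$, then $V_3$ contains another client outside $\mathcal T$, so privacy fails.

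Now put each client in $\mathcal T$ independently with probability $\pi=T/(4n)$. By Markov's inequality, $|\mathcal T|\le T$ with probability at least $3/4$. So with probability at least $3/8$, the coalition has size at most $T$ and the scheme is reliable and $\mathcal T$-private.

For the disjoint sets, the events $\{S_i\subseteq\mathcal T,\ i\notin\mathcal T\}$ are independent, and each has probability at least $\frac34\pi^D$. Therefore
$$\tfrac38\le\exp\Bigl(-\tfrac34|V_3|(\pi/4)^D\Bigr).$$
Since $\ln(8/3)<1$, we obtain $(16n/T)^D\ge3|V_3|/4$. ∎

## Appendix B. Required resources of COSA

The graphs and codes depend only on the public parameters and are fixed in advance.

### B.1 Communication cost

In Steps 0 and 1, a client exchanges $O(d)$ words and a block of $O(1)$ group elements.

Under Rule I, $|\mathcal O|\le n$, so $R_j$ also has $O(1)$ elements. The only further messages are $g^{a_i}$ and $\tilde\theta_i$. The Harary graph is determined by $n$ and $\tau$ and need not be transmitted. The additional bandwidth is thus $O(1)$ words.

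Under Rule II, $|\mathcal O|\le n(r+d)=O(nk)$, so $R_j$ has $O(k)$ elements. The slot assignment takes $O(k)$ words, and the anchor takes $m/k$ symbols.

In both cases the server's communication is the sum over the clients.

### B.2 Computational cost

Apart from masking, a client performs $O(1)$ operations per word it communicates. By Lemma 2, the server's coding work is $O(n)$ under Rule I and $O(nk)$ under Rule II. A traversal of $\Gamma[V_2]$ finds $C$, the offsets and the sets $C_c$ in time $O(n)$.

Under Rule I, a client derives and expands at most $2\tau$ masks of length $m$, and the server expands at most $n\tau$. Under Rule II, a client expands at most $r+d+k=O(k)$ masks of length $\lceil m/k\rceil$, and the server expands $O(nk)$. Summing the received vectors costs $O(n(m+k))$. This proves the cost statements of Theorem 3. In the layered scheme each client takes part in $D$ instances, which gives Remark 2.
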